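# Reactive Users vs. Closed-Loop Recommenders: Guaranteed Consumption with Bounded Average Opinion Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommended content shifts the opinions of those who consume it, and social ties pass the shift on. Mollabagher and Naghizadeh showed that one user, who influences nobody and faces a constant recommendation, can resist this by lowering its clicking probability, which then tends to zero. We ask, in their model, how much a whole network of users can keep consuming when the platform may react to everything they do.

We give a policy that both lowers and raises the clicking probability. Each user observes only its own opinion, and users share only a clock and a few settings. On every network and against every platform, the policy bounds each user's long-run average drift and almost surely guarantees a long-run click rate. Both bounds come from a double obstacle problem on the network.

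We prove a converse for signed drift. It assumes that social influence alone leaves users strictly within their tolerances, and that users who stay within tolerance do not withhold clicks. The drift bound is then optimal on every network. The click rate is optimal for every user on no directed cycle, and for other users up to an explicit term that measures how much of their own influence returns to them.

Finally, we determine exactly which click rates a central planner can attain under bounds on signed average drift. Suppose that all users have the same innate opinion and tolerance, and weigh their innate opinion at least as much as social influence. Then no planner can give any user more than twice the rate that our policy guarantees.

**Index Terms:** Opinion Dynamics, Recommendation Systems, Reactive Users, Social Network, Minimax Guarantees.

## 1 Introduction

Recommendation systems select much of what people read and watch. Consumed content changes opinions, and the platform learns from the resulting behavior, so users and platform form a feedback loop [4], [5]. Social ties extend this loop to people who never saw the content [6]. Most proposed remedies constrain the recommender [7], [8], and so depend on the platform's cooperation or on regulation.

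Mollabagher and Naghizadeh [1] asked whether users can protect themselves. Their *reactive* agent cuts its clicking probability each time its opinion leaves a tolerance interval. They analyze one such agent, who influences no one, under a constant recommendation. If constant clicking would violate the tolerance, the clicking probability tends to zero, so protection costs the agent almost all of its consumption. They list three directions for further work: population-level effects, closed-loop platforms, and policies that can also raise the clicking probability.

We treat the three together. Any set of agents may be reactive, the network is arbitrary, and the platform may use the whole history to choose a different recommendation for each agent. We ask how much each agent can be sure to consume while controlling its time-averaged drift.

Our first main finding (Theorem 1) is a local policy that guarantees each agent running it a drift level $D_i$ and a click rate $\Gamma_i$ against every platform. When tolerances are compatible with disagreement among neighbors, in the sense of Lemma 2, every agent stays within tolerance on average and keeps a positive click rate.

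The difficulty is that an agent cannot tell whether its own clicks or its neighbors' clicks caused an overshoot. A platform can serve mild content until the neighbors click freely, switch to extreme content, and repeat. The resulting false alarms could drive down the consumption of an agent who was already cautious enough. Our policy makes each reduction proportional to a *high power* of the overshoot. Overshoots shrink as they cross an edge, so the total reduction due to false alarms is a small fraction of the reductions made by the agents who caused them. The latter total is bounded.

Our second main finding (Theorem 2) is a converse for signed drift. It covers all policies that consume at full rate when the agent eventually stays within tolerance, provided that social influence alone leaves everyone strictly within tolerance. One feedback policy of the platform forces the drift $D_i$ on all agents at once. Another holds a chosen agent to the rate $\Gamma_i$, up to a term that is zero if the agent lies on no directed cycle and small if nobody puts much weight on that agent.

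In summary, we contribute (i) a decentralized policy with guarantees against every closed-loop platform, (ii) a converse under the conditions just stated, and (iii) the exact set of click rates that a central planner can attain under bounds on signed average drift (Theorem 3).

## 2 Related Work

Closed-loop models of opinions and recommendations were developed in [4], [5], and combined with the Friedkin–Johnsen (FJ) model [3] in [6]; see [9] for a survey. Carroll et al. [7] and Grünter et al. [8] limit preference shifts by modifying the recommender. The strategic users of [10], [11] act to shape future recommendations, and their opinions do not evolve. Attacks on linear opinion dynamics, with a central defender, are studied in [12], [13]. In our setting the defense is carried out by the users.

The closest works are [1], whose dynamics we adopt, and its predecessor [2]. In [2], an isolated agent clicks during the first part of each block of time, and can keep its drift within tolerance at the ends of blocks under a fixed recommendation. We borrow the use of blocks from there, and the schedule in Theorem 3 is a synchronized version of that clicking pattern. Table 1 compares the analytical results.

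| Work | Reactive agents | Platform | Long-run consumption | Converse |
|---|---|---|---|---|
| [2] | One, isolated | Fixed | Can be positive | No |
| [1] | One, influencing no one | Fixed | Vanishes when the tolerance binds | No |
| This work | Any set, any network | Any closed-loop policy | At least $\Gamma_i$ | Theorems 2 and 3 |

*Table 1: Comparison with earlier analyses of reactive users.*

Several of our ingredients are classical. Overshoots are measured with Page's cumulative sum statistic [14] and propagated as in Cruz's network calculus [15]. Slow increases paired with sharp decreases come from congestion control [16]. Related problems are the protection of links from their neighbors' adaptation in power control [17] and budget pacing in auctions [18]. Theorem 3 uses the nested coupling behind the Lovász extension [19]. To our knowledge, the graded reduction rule and the accounting of false alarms are new.

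## 3 Model

### 3.1 Agent's model

There are $n$ agents and an arbitrary row-stochastic influence matrix $W=(w_{ij})$. At time $k$, agent $i$ holds an opinion $x_{i,k}$, receives a recommendation $u_{i,k}$, and makes a click decision $c_{i,k}\in\{0,1\}$. Its innate opinion is $x_{i,0}$. Innate opinions and recommendations lie in an interval $[u^-,u^+]\subseteq[-1,1]$, which the agents need not know.

**Opinion dynamics model:** Fix $\alpha>0$ and $\beta\ge0$ with $\zeta:=\alpha+\beta<1$. Put $\eta:=1-\zeta$ and $b:=\beta/\zeta<1$. The dynamics of [1] can be written as

$$y_k=(1-b)x_0+bWx_k,\qquad x_{i,k+1}=y_{i,k}+\eta\,c_{i,k}(u_{i,k}-y_{i,k}).\tag{1}$$

Every agent takes an FJ step, and a click then moves it a fraction $\eta$ of the way to the recommendation. Opinions stay in $[u^-,u^+]$. Unless we say so, we do not impose the condition $\alpha\ge\beta$ (that is, $b\le1/2$) of [1].

**Drift measures:** We consider upward, downward and absolute drift, indexed by $\sigma\in\{+,-,\mathrm{abs}\}$:

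$$d^{\pm}_{i,k}=\pm(x_{i,k}-x_{i,0}),\qquad d^{\rm abs}_{i,k}=|x_{i,k}-x_{i,0}|.$$

Each measure has two associated constants:

$$a_i^\pm=\pm b\sum_jw_{ij}(x_{j,0}-x_{i,0}),\qquad m_i^\pm=\pm(u^\pm-x_{i,0}),$$

$$a_i^{\rm abs}=b\sum_jw_{ij}|x_{j,0}-x_{i,0}|,\qquad m_i^{\rm abs}=\max\{m_i^+,m_i^-\}.$$

The *social drift* is $s^\sigma_k:=a^\sigma+bWd^\sigma_k$. For $\sigma=\pm$ it equals $\pm(y_k-x_0)$, the drift that results from not clicking. We omit $\sigma$ when it is fixed.

**Agents' objective:** Write

$$\bar c_i(K)=\frac1K\sum_{k<K}c_{i,k},\qquad \bar d^\sigma_i(K)=\frac1K\sum_{k<K}d^\sigma_{i,k+1}.$$

The agents monitor a common set $\Sigma$ of one or two drift measures, typically $\{+,-\}$ or $\{\mathrm{abs}\}$. Agent $i$ has a tolerance $\delta_i\in(0,\infty]$. It wants $\bar c_i$ to be large while $\bar d_i^\sigma$ stays at most $\delta_i$ for $\sigma\in\Sigma$. This is a constrained, time-averaged form of the trade-off in [1]. Averaging is needed because a single click can move an opinion by more than $\delta_i$. We call agent $i$ *reactive* if $\delta_i<\infty$.

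### 3.2 Platform's model

The platform may know the network, all parameters, all policies and the entire history. It chooses $u_k\in[u^-,u^+]^n$ by any rule, possibly randomized, but it cannot foresee the agents' future coin flips. We assign it no payoff, so the results cover both platforms that maximize clicks and platforms that aim to persuade.

## 4 Agent's and Platform's Policies

### 4.1 Agent's Policies

The reactive agents share a constant $\theta\in(0,(1-b)/2]$. If $\alpha\ge\beta$, they can take $\theta=1/4$. We write $t_+=\max\{t,0\}$.

**Algorithm 1: Agent $i$'s "Graded" Clicking Policy**

*Input:* tolerance $\delta_i$; shared accuracy $\mu\in(0,1/2]$; shared integer block length $L\ge 8/(\theta^2\mu)$.

Set $p=\lceil\theta^{-1}\ln(8/\mu)\rceil$, $\varepsilon=\mu^2\theta^p$ and $\nu\leftarrow1$. For each block of $L$ steps:

1. Set $P\leftarrow0$, and $q^\sigma\leftarrow0$ for $\sigma\in\Sigma$.
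2. At each step $k$ of the block:
   - If $P\le\theta\mu L$, click with probability $\nu_+$, using a fresh coin. Otherwise *pause*, that is, do not click.
   - Set $q^\sigma\leftarrow(q^\sigma+d^\sigma_{i,k+1}-\delta_i)_+$ for $\sigma\in\Sigma$, and $P\leftarrow\max\{P,\max_\sigma q^\sigma\}$.
3. Set $z=\min\{1,P/(\mu L)\}$ and $\nu\leftarrow\min\{1,\ \nu+\varepsilon-\mu z^p\}$.

Here $P$ is the largest total overshoot over an interval of the current block. A large overshoot stops consumption until the block ends. Between blocks, $\nu$ rises by a small constant and falls by an amount that grows steeply with the overshoot. We denote the clicking probability actually used at step $k$ by $\gamma_{i,k}$.

**Algorithm 2: Agent $i$'s "Anytime Graded" Clicking Policy**

For stages $t=1,2,\dots$, restart Algorithm 1 with $\mu=1/(t+1)$ and $L=\lceil8\theta^{-2}\mu^{-3}\rceil$, and run it for $\lceil1/\varepsilon\rceil$ blocks.

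The converse concerns the following class. A policy of agent $i$ is *responsive* if $\bar c_i(K)\to1$ almost surely on the event that $|x_{i,k}-x_{i,0}|\le\delta_i$ for all large $k$. In words, an agent that is no longer being harmed does not keep refusing content. A responsive policy may use any information about the network and the other agents. Always clicking is responsive. So is Algorithm 2, because on that event $P=0$ and $\nu=1$ in all late stages.

### 4.2 Platform's Policies

Our guarantees hold for all platform policies. Three particular ones serve to show tightness. For a drift measure $\sigma$, define

$$\Psi_i^\sigma(s)=\min\big\{\max\{s,\delta_i\},\ \zeta s+\eta m_i^\sigma\big\}.\tag{2}$$

Let $\sigma\in\{+,-\}$.

- The *fixed recommendation* policy shows $u^\sigma$ to everyone.
- The *steering* policy shows each agent $j$ the content for which a click gives $d^\sigma_{j,k+1}=\Psi^\sigma_j(s^\sigma_{j,k})$. This content lies between $y_{j,k}$ and $u^\sigma$, since $s\le\Psi_j(s)\le\zeta s+\eta m_j$ for $s\le m_j$.
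- The *targeting* policy for agent $i$ shows $u^\sigma$ to agent $i$ and steers everyone else.

## 5 Analysis

We first define the guarantee, then show that it is achieved, and then show how far it can be improved. The main results are followed by proof sketches, and complete proofs are in the Appendix.

### 5.1 Drift levels and click rates

**Lemma 1.** *For every drift measure, all clicks and all recommendations,*

$$d_{i,k+1}\le s_{i,k}+\eta c_{i,k}(m_i-s_{i,k}),\tag{3}$$

$$d_{i,k+1}\le\zeta s_{i,k}+\eta m_i.\tag{4}$$

*For $\sigma=\pm$ we have $s_{i,k}\le bm_i$, and (3) is an equality when $u_{i,k}=u^\sigma$.*

For each $\sigma$, consider the system

$$D_i^\sigma=\Psi_i^\sigma(S_i^\sigma),\qquad S^\sigma=a^\sigma+bWD^\sigma.\tag{5}$$

For signed drift this is a double obstacle problem: $D_i$ is the point closest to $\delta_i$ between the no-click drift $S_i$ and the always-click drift $\zeta S_i+\eta m_i$.

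Set $\Gamma_i^\sigma=0$ if $D_i>\delta_i$. Otherwise, let $\Gamma_i^\sigma$ be the largest $\gamma\in[0,1]$ with $S_i+\eta\gamma(m_i-S_i)\le\delta_i$. Finally, put

$$\Gamma_i=\min_{\sigma\in\Sigma}\Gamma_i^\sigma.$$

Agent $i$ is *slack* for $\sigma$ if $D_i=\zeta S_i+\eta m_i$, and *binding* otherwise. Non-reactive agents are always slack.

**Lemma 2.** *System (5) has a unique solution, and $d_{i,k}-D_i\le2$ always holds. Moreover:*

*(a) A binding agent has $D_i=\max\{S_i,\delta_i\}$, $m_i>S_i$, $\Gamma_i^\sigma<1$, and*

$$D_i=S_i+\eta\Gamma_i^\sigma(m_i-S_i).\tag{6}$$

*(b) For $\sigma=\pm$, we have $|d_{i,k}-D_i|\le2$. Slack agents then have $\Gamma_i^\sigma=1$, so (6) holds for all agents.*

*(c) If all agents are reactive and $a_i+b(W\delta)_i<\delta_i$ for all $i$, then $D_i\le\delta_i$ and $\Gamma_i^\sigma>0$ for all $i$.*

For a common tolerance $\delta$, the condition in (c) is $a_i<(1-b)\delta$. It says that no agent disagrees too much with its neighbors.

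### 5.2 Guarantees against every platform

We start with a finite-time statement.

**Proposition 1.** *Let all reactive agents start Algorithm 1 at the same time, from any opinions in $[u^-,u^+]^n$. Let the platform and the other agents act arbitrarily, without knowledge of future coin flips.*

*(a) On every sample path, for all $i$ and $\sigma\in\Sigma$, the average of $d^\sigma_{i,k+1}$ over any $T$ consecutive steps is at most $D_i^\sigma+\mu+2\mu L/T$.*

*(b) With probability at least $1-5nM\exp(-\theta^4\mu^2L/512)$, the following holds for every reactive agent $i$ and every set $I$ of at least $1/\varepsilon$ consecutive blocks among the first $M$. In all but $3\mu|I|$ blocks of $I$, we have $\gamma_{i,k}\ge\Gamma_i-2\mu$ at every step. The click frequency of agent $i$ over $I$ is at least $\Gamma_i-6\mu$.*

*Proof sketch.* Let $Z_j$ be agent $j$'s largest cumulative excess over $D_j$ within a block, divided by $\mu L$. Pausing gives $Z\le2\theta\mathbf 1+bWZ$, so $Z\le\mathbf 1$, which proves (a).

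If an agent clicks with probability at most $\Gamma_j^\sigma$, its excess comes from its neighbors, up to sampling noise. After taking $p$-th powers, the attenuation factor $b$ becomes at most $\mu/8$. Any other agent pays for its excess by lowering $\nu$, and such payments total at most $2+\varepsilon|I|$ over any stretch $I$ of blocks. Hence, while $\nu$ is below $\Gamma_i$, agent $i$'s reductions exceed its increases by at most $\mu$. The same bound on payments shows that pauses are rare. ∎

For fixed $\theta$, accuracy $\mu$ requires a time that is polynomial in $1/\mu$ and logarithmic in $n$, whatever the network. Letting $\mu\to0$ gives our main result.

**Theorem 1.** *Let all reactive agents follow Algorithm 2. Let the platform and the other agents act arbitrarily, without knowledge of future coin flips. Then, on every network, each reactive agent $i$ satisfies*

$$\limsup_{K\to\infty}\bar d_i^\sigma(K)\le D_i^\sigma\quad(\sigma\in\Sigma)\qquad\text{on every sample path,}$$

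$$\liminf_{K\to\infty}\bar c_i(K)\ge\Gamma_i\qquad\text{almost surely.}$$

The numbers $D_i^\sigma$ and $\Gamma_i$ depend on the whole network and on everyone's tolerances. No agent knows or computes them.

### 5.3 Limits of responsive policies

We now consider signed drift. Let $x^{\rm soc}=(1-b)(I-bW)^{-1}x_0$ be the limiting opinion vector when nobody clicks.

**Assumption 1.** $|x_j^{\rm soc}-x_{j,0}|<\delta_j$ for every agent $j$.

Let $\tau\ge1$ be the first return time to $i$ of the Markov chain with transition matrix $W$ started at $i$. Define the *echo* of agent $i$ by

$$\rho_i=\sum_{t\ge1}t\,b^t\,\mathbb P(\tau=t)\ \le\ \frac{b}{(1-b)^2}\max_jw_{ji}.\tag{7}$$

The inequality holds because $\mathbb P(\tau=t)\le\max_jw_{ji}$. The echo is zero if $i$ lies on no directed cycle, where a self-loop counts as a cycle.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\sigma\in\{+,-\}$.*

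*(a) If all agents are responsive, then under the steering policy $\bar d_j^\sigma(K)\to D_j^\sigma$ almost surely for every $j$.*

*(b) Let $\Gamma_i^\sigma<1$. Let agent $i$ use any policy, and let all other agents be responsive. Under the targeting policy for $i$, almost surely on the event $\{\limsup_K\bar d_i^\sigma(K)\le D_i^\sigma\}$,*

$$\limsup_{K\to\infty}\bar c_i(K)\le\Gamma_i^\sigma+\frac{2\rho_i}{\eta(m_i^\sigma-S_i^\sigma)}.\tag{8}$$

*(c) In the setting of (b), suppose also that $w_{ii}=0$ and that all agents have the same innate opinion and the same tolerance $\delta$, with $b\eta m^\sigma/(1-\beta)\le\delta\le\eta m^\sigma$. Then (8) holds without the echo term, on every such network.*

*Proof sketch.* Steering never pushes an agent past its tolerance, so responsive agents keep clicking, and the drifts follow the contraction that defines (5). A targeted agent then sees the social drift $S_i$ at almost all times. The timing of its clicks cannot matter, and (6) determines the rate it can afford. The only disturbance is the agent's own influence coming back to it, which (7) bounds. ∎

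In (b) we have $D_i^\sigma\ge\delta_i$, so (8) applies in particular whenever agent $i$ respects its tolerance on average. Take $\Sigma=\{+,-\}$, and choose the sign that attains the minimum in $\Gamma_i$. Under Assumption 1, Theorems 1 and 2 then identify the best drift guarantee of responsive agents on every network. They identify the best rate guarantee on every acyclic network and in case (c). The converse also applies to absolute drift when all innate opinions are equal, because system (5) for $\mathrm{abs}$ then coincides with one of the signed systems.

The guarantee also describes the population's limiting state under the fixed recommendation studied in [1].

**Corollary 1.** *Suppose that Assumption 1 holds and that the platform always recommends $u^+>\max_jx_{j,0}$. Let the reactive agents follow Algorithm 2 with $\Sigma=\{+,-\}$, and let the others always click. Then, almost surely, the time-averaged opinion of every agent $i$ converges to $x_{i,0}+D_i^+$, and $\bar c_i(K)\to\Gamma_i^+$.*

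### 5.4 Comparison with a central planner

We now drop responsiveness. Call $r\in[0,1]^n$ *attainable* if some joint policy, possibly centralized and fully informed, ensures almost surely against every platform that

$$\liminf_K\bar c_i(K)\ge r_i\quad\text{and}\quad\limsup_K\bar d_i^\pm(K)\le\delta_i\qquad\text{for all }i.$$

Let $V_0=i,V_1,\dots$ be the Markov chain with transition matrix $W$. Let $T$ be independent of it, with $\mathbb P(T=t)=(1-b)b^t$ for $t\ge0$. Let $R$ contain each element of $\{0,\dots,T\}$ independently with probability $\eta$. With $\max\emptyset=0$, define

$$F_i^\sigma(r)=m_i^\sigma-\mathbb E\Big[m^\sigma_{V_T}\Big(1-\max_{t\in R}r_{V_t}\Big)\Big].$$

**Theorem 3.** *A vector $r\in[0,1]^n$ is attainable if and only if $F_i^\sigma(r)\le\delta_i$ for all $i$ and both $\sigma\in\{+,-\}$. The attainable vectors therefore form a convex polytope, possibly empty.*

*Proof sketch.* Under a fixed extreme recommendation, unrolling (1) expresses the drift through the chance that a backward random walk meets a click at a time in $R$. For given click rates, this chance is smallest when clicks overlap as much as possible. Long nested sessions achieve that overlap for all walks at once. ∎

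**Corollary 2.** *Let all agents have the same innate opinion and the same tolerance $\delta$. Put $m=\max\{m^+,m^-\}$ and $\Sigma=\{+,-\}$. If $\delta\ge\eta m/(1-\beta)$, then $\Gamma_i=1$. Otherwise, on every network,*

$$\Gamma_i=\frac{(1-b)\delta}{\eta(m-b\delta)},$$

*and the largest attainable common rate is $(1-\beta)\delta/(\eta m)$. In both cases every attainable $r$ satisfies $r_i\le\Gamma_i/(1-b)$, which is at most $2\Gamma_i$ when $\alpha\ge\beta$.*

## 6 Numerical Examples

The values below are evaluations of our formulas, not simulations. We take the parameters used for the policy comparison in [1]: $\alpha=0.4$, $\beta=0.1$, $\delta=0.35$, $x_{i,0}=-1$ and $u^+=1$. Then $b=0.2$, $\eta=0.5$ and $m=2$. Under the fixed recommendation, each click produces a drift of at least $1$. Every click therefore triggers a reduction in the adaptive policy of [1], whose click frequency tends to zero.

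### 6.1 Mixed populations

Let $n=100$ and $W=\frac1n\mathbf 1\mathbf 1^\top$, and let a fraction $\phi$ of the agents always click. For the reactive agents, (5) gives

$$D_i^+=0.35,\qquad \Gamma_i=\frac{0.56-0.33\phi}{1.93-0.33\phi}.$$

| Passive fraction $\phi$ | Social drift $S_i^+$ | Guaranteed rate $\Gamma_i$ | Upper bound from (7) and (8) |
|---|---|---|---|
| 0 | 0.070 | 0.290 | 0.297 |
| 0.5 | 0.142 | 0.224 | 0.231 |
| 0.99 | 0.221 | 0.146 | 0.153 |

*Table 2: Click rates of reactive agents.*

On this network $S$ is the fixed point of the increasing contraction $S\mapsto b[\phi(\zeta S+\eta m)+(1-\phi)\Psi(S)]$. For any $\delta<m$, evaluating this map at $\delta$ shows that $S\le\delta$ exactly when

$$\phi\le\frac{(1-b)\delta}{b\eta(m-\delta)}.$$

For $\delta=0.1$ the threshold is $8/19$. Above it, Theorem 2(a) shows that responsive agents cannot stay within tolerance.

### 6.2 The cost of responsiveness

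For $\phi=0$ and $\delta=0.35$, Theorem 2(c) applies. The best rate that responsive agents can guarantee is therefore exactly $0.56/1.93\approx0.290$, on every network without self-loops. By Corollary 2, a planner can give everyone $0.315$. So responsiveness cannot be dropped from Theorem 2.

## 7 Conclusion

Reactive users can control their average drift without disengaging, as long as their neighbors leave them room to do so. A rule that uses only a user's own opinion secures the drift levels and click rates defined by (5), on any network and against any platform. For signed drift and under Assumption 1, responsive users cannot guarantee lower drift, and can improve the rates by at most the echo term.

Three questions remain open. We do not know the exact optimal rate for agents with a large echo, outside Theorem 2(c). We have no matching converse for absolute drift when innate opinions differ. Finally, our policy needs a common clock, and its convergence time is a polynomial of high degree, so a faster asynchronous version would be useful.

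## Appendix

We use the maximal Azuma–Hoeffding inequality [20]. Let $X_1,\dots,X_L$ be martingale differences, each lying, given the past, in an interval of length at most $w$. Then, for $x>0$,

$$\mathbb P\Big(\max_{t\le L}\sum_{k\le t}X_k\ge x\Big)\le\exp\Big(-\frac{2x^2}{w^2L}\Big).$$

By the Borel–Cantelli lemma, averages of bounded martingale differences therefore tend to zero almost surely.

### 1. Proof of Lemma 1

Let $e$ be the drift of the point $y_{i,k}$, that is, $\pm(y_{i,k}-x_{i,0})$ or $|y_{i,k}-x_{i,0}|$. We have

$$y_{i,k}-x_{i,0}=b\sum_jw_{ij}(x_{j,k}-x_{i,0}).$$

Hence $e\le bm_i\le m_i$. Also $e=s_{i,k}$ for $\sigma=\pm$, and $e\le s_{i,k}$ for $\sigma=\mathrm{abs}$ by the triangle inequality.

The drift of $u_{i,k}$ is at most $m_i$, and each drift measure is convex. So (1) gives

$$d_{i,k+1}\le(1-\eta c_{i,k})e+\eta c_{i,k}m_i\le\zeta e+\eta m_i.$$

Replacing $e$ by $s_{i,k}$ in the two bounds yields (3) and (4). For $\sigma=\pm$ and $u_{i,k}=u^\sigma$, the first inequality is an equality. ∎

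### 2. Proof of Lemma 2

Each $\Psi_i$ is nondecreasing and 1-Lipschitz. Thus $d\mapsto\Psi(a+bWd)$ is a monotone $b$-contraction in the maximum norm, and it has a unique fixed point $D$.

For $\sigma=\mathrm{abs}$, this map preserves nonnegative vectors. So $D\ge0$ and $d_{i,k}-D_i\le2$.

For $\sigma=\pm$, let $\mathcal B=\{\pm(x-x_0):x\in[u^-,u^+]^n\}$. If $d\in\mathcal B$, then $s=a+bWd$ lies in $\mathcal B$ and satisfies $s\le bm$, as in Lemma 1. Since $s\le\Psi(s)\le m$, the map preserves $\mathcal B$. Hence $D\in\mathcal B$, which gives $|d_{i,k}-D_i|\le2$ and $S\le bm$.

The rate $\Gamma_i^\sigma$ is well defined. Indeed, if $D_i\le\delta_i$, then $\gamma=1$ is feasible for a slack agent and $\gamma=0$ is feasible for a binding one.

(a) A binding agent has $S_i\le D_i=\max\{S_i,\delta_i\}<\zeta S_i+\eta m_i$, so $m_i>S_i$. If $S_i>\delta_i$, then $D_i=S_i$ and $\Gamma_i^\sigma=0$. Otherwise $D_i=\delta_i$, and $\Gamma_i^\sigma\in[0,1)$ solves $S_i+\eta\gamma(m_i-S_i)=\delta_i$. Both cases give (6).

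(b) Suppose that a slack agent had $D_i>\delta_i$. Since $D_i\le\max\{S_i,\delta_i\}$, we would have $\zeta S_i+\eta m_i\le S_i$, and so $m_i\le S_i\le bm_i$. Then $m_i=S_i=D_i=0$, a contradiction. Hence $D_i\le\delta_i$ and $\Gamma_i^\sigma=1$.

(c) The hypothesis gives $\Psi(a+bW\delta)\le\delta$. Iterating the monotone map yields $D\le\delta$. Then $S_i\le a_i+b(W\delta)_i<\delta_i$, so $\Gamma_i^\sigma>0$. ∎

### 3. Proof of Proposition 1

For a block $\ell$, an agent $j$ and $\sigma\in\Sigma$, define

$$Z^\sigma_{j,\ell}=\frac1{\mu L}\max_J\sum_{k\in J}(d^\sigma_{j,k+1}-D_j^\sigma)\ \ge0.$$

Here $J$ ranges over the intervals of steps in the block, including the empty interval.

For a reactive agent $j$, let $\nu_{j,\ell}$ be the value of $\nu$ used in block $\ell$, and let $z_{j,\ell}$ be the value of $z$ at the end of that block. By induction, the variable $P$ is always the maximum of $\sum_{k\in J}(d^\sigma_{j,k+1}-\delta_j)$ over $\sigma\in\Sigma$ and over intervals $J$ of completed steps of the block. We drop $\sigma$ and $\ell$ when they are fixed.

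**Step 1: the drift bound.** We have $s_{j,k}-S_j=b\sum_lw_{jl}(d_{l,k}-D_l)$. In the sum $\sum_{k\in J}(d_{l,k}-D_l)$, the first term is at most $2$, and the remaining terms total at most $\mu LZ_l$. So for every interval $J$ of the block,

$$\sum_{k\in J}(s_{j,k}-S_j)\le\mu L\,b(WZ)_j+2.\tag{9}$$

If $j$ is slack, then (4) gives $d_{j,k+1}-D_j\le\zeta(s_{j,k}-S_j)$. Therefore

$$Z_j\le b(WZ)_j+\frac{2}{\mu L}.\tag{10}$$

If $j$ is binding, then it is reactive and $D_j=\max\{S_j,\delta_j\}$. A pause lasts until the block ends, so $J$ splits into an unpaused interval $J'$ followed by a paused interval $J''$.

If $J'$ is nonempty, then $P\le\theta\mu L$ just before its last step. Since $D_j\ge\delta_j$, the sum of $d_{j,k+1}-D_j$ over $J'$ is at most $\theta\mu L+2$. On $J''$, (3) and $D_j\ge S_j$ give $d_{j,k+1}-D_j\le s_{j,k}-S_j$, and (9) applies.

In both cases $Z_j\le\theta+4/(\mu L)+b(WZ)_j\le2\theta+b(WZ)_j$. Taking the maximum over $j$ gives

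$$Z^\sigma_{j,\ell}\le\frac{2\theta}{1-b}\le1.\tag{11}$$

A window of $T$ steps meets at most $T/L+2$ blocks, and each contributes an excess of at most $\mu L$. This proves (a).

**Step 2: the good event.** For a reactive agent $j$, put

$$\xi^\sigma_{j,k}=\eta(c_{j,k}-\gamma_{j,k})(m^\sigma_j-s^\sigma_{j,k}).$$

Both $\gamma_{j,k}$ and $s_{j,k}$ are determined before the coin of step $k$ is drawn, and $|m_j-s_{j,k}|\le4$. So the $\xi^\sigma_{j,k}$ are martingale differences with conditional range at most $4$.

Let $\mathcal G$ be the event that, for every reactive $j$, every $\sigma\in\Sigma$, each of the first $M$ blocks and every interval $J$ in that block,

$$\sum_{k\in J}\xi^\sigma_{j,k}\le\frac{\theta^2\mu L}4\qquad\text{and}\qquad\sum_{k\in\text{block}}(c_{j,k}-\gamma_{j,k})\ge-\mu L.$$

Fix an agent, a measure and a block. If the first condition fails, some partial sum has absolute value at least $\theta^2\mu L/8$. This has probability at most $2\exp(-\theta^4\mu^2L/512)$. The second condition fails with probability at most $\exp(-2\mu^2L)$. Since $|\Sigma|\le2$, a union bound shows that $\mathcal G$ has at least the probability stated in (b). From now on we work on $\mathcal G$, within the first $M$ blocks.

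**Step 3: blameless agents only pass excess on.** Call agent $j$ *blameless* for $\sigma$ in block $\ell$ if it is slack for $\sigma$ or if $\nu_{j,\ell}\le\Gamma_j^\sigma$. We claim that in this case

$$Z_j\le b(WZ)_j+\theta^2/2.\tag{12}$$

For a slack agent this follows from (10), because $2/(\mu L)\le\theta^2/4$. For a binding agent, (3) and (6) give

$$d_{j,k+1}-D_j\le(1-\eta\gamma_{j,k})(s_{j,k}-S_j)+\eta(\gamma_{j,k}-\Gamma_j^\sigma)(m_j-S_j)+\xi_{j,k}.$$

The middle term is nonpositive. Let $\gamma=(\nu_{j,\ell})_+$, so that $\gamma_{j,k}=\gamma$ on $J'$ and $\gamma_{j,k}=0$ on $J''$. The first term, summed over $J$, equals

$$(1-\eta\gamma)\sum_{k\in J}(s_{j,k}-S_j)+\eta\gamma\sum_{k\in J''}(s_{j,k}-S_j).$$

This is a convex combination of two sums, each bounded by (9). Adding the bound on $\sum_{k\in J}\xi_{j,k}$ proves (12).

Since $b+\theta\le1-\theta$, (12) implies $Z_j\le(1-\theta)\max\{(WZ)_j,\theta\}$. Also $(1-\theta)^p\le\mu/8$ by the choice of $p$. Jensen's inequality now shows that every blameless agent satisfies

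$$(Z^\sigma_{j,\ell})^p\le\frac\mu8\Big(\sum_lw_{jl}(Z^\sigma_{l,\ell})^p+\theta^p\Big).\tag{13}$$

**Step 4: the total excess is bounded.** Let $I$ be any set of consecutive blocks. Every reactive agent $j$ satisfies

$$\mu\sum_{\ell\in I:\ \nu_{j,\ell}>0}z_{j,\ell}^p\le2+\varepsilon|I|.\tag{14}$$

To see this, let $\ell_1$ and $\ell_2$ be the first and last blocks in the sum. Add the inequalities $\mu z_{j,\ell}^p\le\nu_{j,\ell}-\nu_{j,\ell+1}+\varepsilon$ over $\ell_1\le\ell\le\ell_2$, and use $\nu_{j,\ell_1}\le1$ and $\nu_{j,\ell_2+1}>-\mu$.

Suppose that $j$ is not blameless for $\sigma$ in block $\ell$. Then $j$ is binding, so $D_j^\sigma\ge\delta_j$, and also $\nu_{j,\ell}>0$. Together with (11), the first fact gives $Z^\sigma_{j,\ell}\le z_{j,\ell}$.

Define

$$A(I)=\max_{j,\sigma}\ \mu\sum_{\ell\in I}(Z^\sigma_{j,\ell})^p.$$

Use (13) on the blameless blocks and (14) on the others. Since $\mu^2\theta^p=\varepsilon$, we obtain

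$$A(I)\le2+\varepsilon|I|+\frac\mu8A(I)+\frac\varepsilon8|I|.$$

As $\mu\le1/2$, it follows that

$$A(I)\le3+2\varepsilon|I|.\tag{15}$$

**Step 5: the clicking probability stays high.** We show that $\nu_{i,\ell}\ge\Gamma_i-2\mu$ in every block, for each reactive agent $i$ with $\Gamma_i>0$. Such an agent has $D_i^\sigma\le\delta_i$ for all $\sigma\in\Sigma$. Hence $z_{i,\ell}\le\max_\sigma Z^\sigma_{i,\ell}$.

Suppose that $\nu_{i,\ell}<\Gamma_i$. Let $\ell_0<\ell$ be the last earlier block with $\nu_{i,\ell_0}\ge\Gamma_i$. It exists because $\nu$ starts at $1$. Put $I=\{\ell_0+1,\dots,\ell-1\}$.

Throughout $I$, agent $i$ is blameless for every $\sigma\in\Sigma$. By (13), (15) and $|\Sigma|\le2$,

$$\mu\sum_{\ell'\in I}z_{i,\ell'}^p\le2\Big(\frac\mu8A(I)+\frac\varepsilon8|I|\Big)\le\frac{3\mu}4+\Big(\frac\mu2+\frac14\Big)\varepsilon|I|\le\mu+\varepsilon|I|.$$

The updates after blocks $\ell_0,\dots,\ell-1$ all produce values below $1$, so the cap at $1$ is inactive. The update after block $\ell_0$ lowers $\nu$ by at most $\mu$. Therefore

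$$\nu_{i,\ell}\ge\Gamma_i-\mu+\varepsilon|I|-(\mu+\varepsilon|I|)=\Gamma_i-2\mu.$$

**Step 6: counting clicks.** If $\Gamma_i\le2\mu$, then (b) is trivial for agent $i$. Otherwise Step 5 gives $\nu_{i,\ell}>0$ in every block.

Let $I$ consist of at least $1/\varepsilon$ consecutive blocks. A block with a pause has $z_{i,\ell}>\theta$, so it contributes more than $\mu\theta^p=\varepsilon/\mu$ to (14). The number of such blocks in $I$ is thus at most $(2+\varepsilon|I|)\mu/\varepsilon\le3\mu|I|$.

In every other block, $\gamma_{i,k}\ge\Gamma_i-2\mu$ at all steps, and on $\mathcal G$ the click frequency is at least $\Gamma_i-3\mu$. Averaging over $I$ gives at least $\Gamma_i-6\mu$. ∎

### 4. Proof of Theorem 1

Put $\chi=\theta^{-1}\ln(1/\theta)$. Stage $t$ has $M_t=\Theta(t^{2+\chi})$ blocks and $\Theta(t^{5+\chi})$ steps, with constants depending only on $\theta$. So the length of a stage, divided by the total length of the earlier stages, tends to zero. Drifts and clicks are bounded, and it therefore suffices to consider values of $K$ at which a stage ends.

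By (11), the average drift in stage $t$ is at most $D_i^\sigma+1/(t+1)$ on every sample path. This proves the first claim.

Proposition 1(b) fails in stage $t$ with probability at most $5nM_t\exp(-\theta^2(t+1)/64)$, which is summable in $t$. By the Borel–Cantelli lemma, almost surely the click frequency is at least $\Gamma_i-6/(t+1)$ in all late stages. This proves the second claim.

In the same stages, the average of $(\Gamma_i-\gamma_{i,k})_+$ is at most $5/(t+1)$. For later use we record that

$$\frac1K\sum_{k<K}(\Gamma_i-\gamma_{i,k})_+\to0\quad\text{almost surely.}\tag{16}$$

∎

### 5. Proof of Theorem 2

We use the following comparison principle. If each coordinate of a vector $v$ satisfies $v_j\le0$ or $v_j\le b(Wv)_j$, then $v\le0$. This follows by considering a largest coordinate.

**Part (b).** Let $\tau_0\ge0$ be the first time at which the chain with transition matrix $W$ is at $i$. For the chain started at $j$, define

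$$h_j=\mathbb E_j[b^{\tau_0}],\qquad g_j=\mathbb E_j[(1+\tau_0)b^{\tau_0}],$$

where paths with $\tau_0=\infty$ contribute zero. Then $h_i=g_i=1$. Conditioning on the first step gives

$$h_j=b(Wh)_j,\qquad g_j=b(Wg)_j+h_j\quad(j\ne i),\qquad b(Wg)_i=\rho_i.$$

Under targeting, each $j\ne i$ has $d_{j,k+1}=\Psi_j(s_{j,k})$ if it clicks, and $d_{j,k+1}=s_{j,k}\le\Psi_j(s_{j,k})$ otherwise.

*Lower side of the tolerance.* Every agent, including $i$, has $d_{j,k+1}\ge s_{j,k}$. Hence

$$d_k\ge\sum_{t<k}(bW)^ta\ \longrightarrow\ \sigma(x^{\rm soc}-x_0).\tag{17}$$

By Assumption 1, $d_{j,k}>-\delta_j$ for all $j$ and all large $k$.

*Upper side of the tolerance.* Let $U_j=\limsup_k(d_{j,k}-D_j)_+$. Then $U_i\le2$. Since $\Psi_j$ is nondecreasing and 1-Lipschitz, $U_j\le b(WU)_j$ for $j\ne i$. The comparison principle, applied to $U-2h$, gives $U\le2h$. Thus

$$\limsup_k s_{j,k}\le S_j+2h_j\qquad(j\ne i).$$

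*The other agents stay near $D$.* Fix $j\ne i$. There are two cases.

- If $S_j+2h_j<\delta_j$, then eventually $s_{j,k}<\delta_j$, and so $d_{j,k+1}\le\delta_j$. Together with (17), agent $j$ is eventually within tolerance. By responsiveness it almost surely clicks on a set of steps of density one. At those steps, $D_j-d_{j,k+1}\le(S_j-s_{j,k})_+$.
- If $S_j+2h_j\ge\delta_j$, then $D_j\le\max\{S_j,\delta_j\}\le S_j+2h_j$. So at every step, $D_j-d_{j,k+1}\le(S_j-s_{j,k})_++2h_j$.

Let $\Delta_j=\limsup_K\frac1K\sum_{k<K}(D_j-d_{j,k})_+$. In both cases $\Delta_j\le b(W\Delta)_j+2h_j$, and $\Delta_i\le2$. The comparison principle, applied to $\Delta-2g$, gives $\Delta\le2g$. Therefore, almost surely,

$$\limsup_K\frac1K\sum_{k<K}(S_i-s_{i,k})_+\le b(W\Delta)_i\le2\rho_i.\tag{18}$$

*The targeted agent.* For agent $i$, (3) is an equality. With (6), this gives

$$d_{i,k+1}-D_i=(1-\eta c_{i,k})(s_{i,k}-S_i)+\eta(c_{i,k}-\Gamma_i^\sigma)(m_i-S_i).$$

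Averaging and using (18), we get

$$\eta(m_i-S_i)\big(\bar c_i(K)-\Gamma_i^\sigma\big)\le\bar d_i(K)-D_i+2\rho_i+o(1).$$

Since $\Gamma_i^\sigma<1$, agent $i$ is binding and $m_i>S_i$ by Lemma 2. This proves (8).

**Part (a).** Repeat the argument with no targeted agent and with $h=g=0$. The inequalities for $U_j$ and $\Delta_j$ now hold for every $j$, so $U=0$ and $\Delta=0$. Hence $\bar d_j(K)\to D_j$.

**Part (c).** Here $a=0$. Induction with (4) and (17) gives $0\le d_{j,k}\le\eta m/(1-\beta)$ for all $j$ and $k$. So $0\le s_{j,k}\le\delta\le\eta m$, and $\Psi_j(s_{j,k})=\delta$.

Every $j\ne i$ is therefore always within tolerance. It clicks on a set of steps of density one, and has drift $\delta$ after each click. Since $w_{ii}=0$, we get $s_{i,k}=b\delta$ on a set of density one. Also $D=\delta\mathbf 1$ and $S=b\delta\mathbf 1$ solve (5). The left side of (18) is thus zero, and the last step of part (b) gives the claim. ∎

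### 6. Proof of Corollary 1

Take $\sigma=+$. By Lemma 1, (3) is an equality and $m_i-s_{i,k}\ge(1-b)m_i>0$. In particular $d_{k+1}\ge s_k$, so (17) holds.

After a deterministic time, every agent therefore has $d^-_{i,k}\le\delta_i$. In all late stages $q^-$ stays at zero, and the policy coincides with the one for $\Sigma=\{+\}$. Thus (16) holds with $\Gamma_i^+$ in place of $\Gamma_i$. It also holds for the non-reactive agents, who have $\gamma_{i,k}=\Gamma_i^+=1$.

By (6) and the strong law for bounded martingale differences, almost surely

$$\bar d_i(K)-D_i=(1-\eta\Gamma_i^+)\,b\big(W(\bar d(K)-D)\big)_i+H_i(K)+o(1),$$

where

$$H_i(K)=\frac\eta K\sum_{k<K}(\gamma_{i,k}-\Gamma_i^+)(m_i-s_{i,k}).$$

By (16), $\liminf_KH_i(K)\ge0$. By (11), $\limsup_K\bar d_i(K)\le D_i$ for all agents.

So the number $\lambda=\min_i\liminf_K(\bar d_i(K)-D_i)$ is nonpositive and satisfies $\lambda\ge b\lambda$. Hence $\lambda=0$ and $\bar d(K)\to D$.

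It follows that $H_i(K)\to0$. Combining this with (16) and $m_i-s_{i,k}\ge(1-b)m_i$ gives $\frac1K\sum_{k<K}|\gamma_{i,k}-\Gamma_i^+|\to0$. The strong law then yields $\bar c_i(K)\to\Gamma_i^+$. ∎

### 7. Proof of Theorem 3

Fix $\sigma$ and a click sequence, and let the platform always recommend $u^\sigma$. By (1), the vector $v_k=m-d_k$ satisfies

$$v_{i,k+1}=(1-\eta c_{i,k})\big((1-b)m_i+b(Wv_k)_i\big).$$

Unroll this recursion, and write each factor as $1-\eta c=(1-\eta)+\eta(1-c)$. This gives

$$v_{i,k+1}=\mathbb E\Big[\mathbf 1\{T\le k\}\,m_{V_T}\prod_{t\in R}(1-c_{V_t,k-t})\Big]+O(b^{k+1}),$$

where the expectation is over $(V,T,R)$ only. Consequently,

$$\bar d_i(K)=m_i-\mathbb E[m_{V_T}\Pi_K]+o(1),\qquad \Pi_K=\frac1K\sum_{k=T}^{K-1}\prod_{t\in R}(1-c_{V_t,k-t}).\tag{19}$$

**Necessity.** Suppose that $\liminf_K\bar c_j(K)\ge r_j$ for all $j$. The product in (19) is at most each of its factors. So for every realization of $(V,T,R)$,

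$$\limsup_K\Pi_K\le1-\max_{t\in R}r_{V_t}.$$

Since $0\le m_{V_T}\Pi_K\le2$, the reverse Fatou lemma gives $\liminf_K\bar d_i(K)\ge F_i^\sigma(r)$. This holds for every such click sequence, whatever policy produced it. An attainable $r$ therefore has $F_i^\sigma(r)\le\delta_i$.

**Sufficiency.** Divide time into blocks of lengths $1,2,3,\dots$. In the block of length $\ell$, let agent $j$ click during exactly the first $\lfloor r_j\ell\rfloor$ steps. Then $\bar c_j(K)\to r_j$.

For a fixed realization of $(V,T,R)$, the product in (19) equals one at every position of the block beyond $T+\ell\max_{t\in R}r_{V_t}$. Together with the upper bound above, this shows that $\Pi_K\to1-\max_{t\in R}r_{V_t}$. By dominated convergence, $\bar d_i(K)\to F_i^\sigma(r)$.

The schedule does not depend on $\sigma$ or on the platform. For a fixed schedule, induction with (3) shows that the fixed recommendation $u^\sigma$ maximizes every $d^\sigma_{i,k}$. So the schedule meets both drift constraints against every platform.

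Finally, $F_i^\sigma$ is a constant plus a nonnegative combination of the finitely many functions $\max_{j\in B}r_j$, with $B\subseteq\{1,\dots,n\}$. It is therefore convex and piecewise linear. ∎

### 8. Proof of Corollary 2

Here $a=0$. Fix a sign $\sigma$.

If $\delta\ge\eta m^\sigma/(1-\beta)$, then $D=\frac{\eta m^\sigma}{1-\beta}\mathbf 1$ solves (5). All agents are slack, and $\Gamma_i^\sigma=1$.

Otherwise $D=\delta\mathbf 1$ and $S=b\delta\mathbf 1$ solve (5), and (6) gives

$$\Gamma_i^\sigma=\frac{(1-b)\delta}{\eta(m^\sigma-b\delta)}.$$

The minimum over $\sigma$ is attained at the sign with $m^\sigma=m$. For this sign, $F_i^\sigma(r)=m\,\mathbb E[\max_{t\in R}r_{V_t}]$. We also have

$$\mathbb P(R\ne\emptyset)=1-\sum_{t\ge0}(1-b)b^t\zeta^{t+1}=\frac{\eta}{1-\beta}.$$

By Theorem 3, the largest attainable common rate is $(1-\beta)\delta/(\eta m)$ whenever this number is below $1$.

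In that case, $\mathbb P(0\in R)=\eta$ shows that every attainable $r$ has $\eta mr_i\le F_i^\sigma(r)\le\delta$. Hence

$$r_i\le\frac{\delta}{\eta m}\le\frac{\Gamma_i}{1-b}.$$

When $\Gamma_i=1$, the bound $r_i\le\Gamma_i/(1-b)$ is trivial. ∎
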